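\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Real}{\mathbb R}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textsc{\large A short proof of entropy convergence for the $k^{th}$ extreme\\ when the density is eventually nonincreasing}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.3in}

\noindent{\bf Abstract:} Consider a distribution in the max domain of attraction of the Fr\'echet, Weibull or Gumbel law. Suppose that its density has finite entropy and is positive and nonincreasing near the right endpoint. We give a short proof that, for each fixed $k\geq1$, the entropy of the linearly normalized $k^{th}$ largest observation converges to the entropy of its limit law. This contains the main theorem of Saeb (2024). One elementary argument covers all three laws. It uses no theorem on regular variation, von Mises conditions, density convergence or moment convergence.

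\vspace{0.1in}\noindent{\bf Keywords:} Shannon entropy, Extreme order statistics, Domain of attraction, Quantile function.

\vspace{0.1in}\noindent{\bf MSC 2020 classification:} 60G70, 94A17.

\section{Introduction}

The Shannon entropy of a probability density function (pdf) $f$ is
\[
h(f)=-\int_{\Real}f(x)\log f(x)\,dx,
\]
where $0\log0=0$. We call the entropy finite if this integral converges absolutely.

Let $X_1,X_2,\ldots$ be independent with distribution function (df) $F$ and pdf $f$, and put $\bar F=1-F$. Throughout, $G$ is one of the max stable laws, given on $\{0<G<1\}$ by
\[
\Phi_\alpha(x)=e^{-x^{-\alpha}}\ (x>0),\qquad \Psi_\alpha(x)=e^{-(-x)^{\alpha}}\ (x<0),\qquad \Lambda(x)=e^{-e^{-x}}\ (x\in\Real),
\]
where $\alpha>0$. Its pdf is denoted by $g$. We write $F\in\D(G)$, with norming constants $a_n>0$ and $b_n\in\Real$, if $F^n(a_nx+b_n)\to G(x)$ for all $x$. Equivalently,
\begin{equation}\label{tail}
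\lim_{n\to\infty}n\bar F(a_nx+b_n)=-\log G(x)\qquad\text{whenever }0<G(x)<1.
\end{equation}
Fix $k\geq1$. The $k^{th}$ extreme $X_{n-k+1:n}$ is the $k^{th}$ largest of $X_1,\ldots,X_n$. The pdf of $(X_{n-k+1:n}-b_n)/a_n$ is
\begin{equation}\label{dens}
g_n^{(k)}(x)=na_nf(y)\binom{n-1}{k-1}\bar F(y)^{k-1}F(y)^{n-k},\qquad y=a_nx+b_n.
\end{equation}
Condition (\ref{tail}) holds exactly when these laws converge weakly to the law with pdf
\[
g^{(k)}(x)=g(x)\frac{(-\log G(x))^{k-1}}{(k-1)!};
\]
see Leadbetter et al.\ (1983, Section 2.2). The question is whether the entropies converge as well.

The analogous question for sums goes back to Linnik (1959) and Barron (1986). Ravi and Saeb (2014) consider maxima and $k^{th}$ extremes when $f$ is nonincreasing. Johnson (2024) treats maxima with a Gumbel limit, under conditions on the von Mises representation of $F$. The main result of Saeb (2024, Theorem 2.1) is that $h(g_n^{(k)})\to h(g^{(k)})$ for $k\geq2$, provided that $F\in\D(G)$ and that $f$ is nonincreasing, eventually positive and of finite entropy. The proof given there cuts the line into four ranges and builds separate dominating functions for $\Phi_\alpha$ and $\Lambda$. It draws on the von Mises conditions, a local limit theorem, Karamata's representation and several tail inequalities. The law $\Psi_\alpha$ is then reached through a transformation and a moment convergence argument.

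Here we prove that theorem directly from (\ref{tail}), for all $k\geq1$ and with monotonicity required only near the right endpoint. We view $\log f$ as a function of the tail probability. Near zero this function is monotone and its increments over dyadic intervals are bounded. This yields a dominating function of the same form for every $G$.

The ingredients have familiar sources. Writing the entropy of an order statistic through uniform order statistics is standard; see Ebrahimi et al.\ (2004). Cardone et al.\ (2022) use this representation, and discard an exponentially unlikely range, in their entropic limit theorem for central order statistics. Pickands (1986) studies domains of attraction through inverse functions. Lemma \ref{point} below adapts the usual proof of the monotone density theorem, and Lemma \ref{bound} is a crude form of Potter's bounds; see Bingham et al.\ (1987, Theorems 1.7.2 and 1.5.6). Both lemmas are proved in full.

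Section 2 states the results and Section 3 proves them. The appendix recalls the quantile transformation. We write $r(F)=\sup\{x:F(x)<1\}\leq\infty$.

\section{Main Results}

We assume throughout that (\ref{tail}) holds and that $f$ is positive and nonincreasing on some interval $(x_0,r(F))$, where $x_0<r(F)$. For $0<u<1$ and $0<t<n$ put
\[
Q(u)=\inf\{x:\bar F(x)\leq u\},\qquad \ell(u)=\log f(Q(u)),\qquad q_n(t)=\frac{Q(t/n)-b_n}{a_n}.
\]
By Lemma \ref{quant}, the normalized $k^{th}$ extreme has the law of $q_n(T_n)$, where $T_n$ has pdf
\begin{equation}\label{pn}
p_n(t)=\binom{n-1}{k-1}\Big(\frac tn\Big)^{k-1}\Big(1-\frac tn\Big)^{n-k},\qquad 0<t<n,
\end{equation}
with $p_n(t)=0$ for $t\geq n$. Since $\bar F(Q(u))=u$, formula (\ref{dens}) gives
\begin{equation}\label{logdens}
\log g_n^{(k)}(q_n(t))=\log p_n(t)+\log(na_n)+\ell(t/n).
\end{equation}

Fix $0<\delta<\bar F(x_0)$. Then $Q$ maps $(0,\delta]$ into $(x_0,r(F))$, so the functions
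\[
\ell_\delta(u)=\ell(\min\{u,\delta\}),\qquad L_n(t)=\log(na_n)+\ell_\delta(t/n)
\]
are finite and nondecreasing on $(0,\infty)$. Integrating (\ref{logdens}) against $p_n$, we obtain
\begin{equation}\label{hn}
h(g_n^{(k)})=-\int_0^\infty p_n(t)\big(\log p_n(t)+L_n(t)\big)\,dt-R_n,
\end{equation}
where
\[
R_n=\int_\delta^1np_n(nu)\big(\ell(u)-\ell(\delta)\big)\,du.
\]
The bounds in Section 3 show that both integrals converge absolutely when $h(f)$ is finite and $n\geq2k$.

The limit law has a description of the same kind. For $t>0$ define $q(t)$ by $G(q(t))=e^{-t}$. Thus $q(t)$ is $t^{-1/\alpha}$, $-t^{1/\alpha}$ or $-\log t$, and in each case $q$ is smooth with $q'<0$. Put
\[
p(t)=\frac{t^{k-1}e^{-t}}{(k-1)!},\qquad L(t)=-\log|q'(t)|.
\]
Differentiating $G(q(t))=e^{-t}$ shows that $g^{(k)}(q(t))\,|q'(t)|=p(t)$. The substitution $x=q(t)$ therefore gives
\begin{equation}\label{hlim}
h(g^{(k)})=-\int_0^\infty p(t)\big(\log p(t)+L(t)\big)\,dt.
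\end{equation}

Three lemmas take us from (\ref{hn}) to (\ref{hlim}).

\begin{lem}\label{kernel}
For every $t>0$ we have $p_n(t)\to p(t)$, and $p_n(t)\leq\min\{1,\,t^{k-1}e^{-t/2}\}$ for $n\geq2k$.
\end{lem}

\begin{lem}\label{point}
For every $t>0$ we have $L_n(t)\to L(t)$.
\end{lem}

\begin{lem}\label{bound}
There is a constant $C$ such that $|L_n(t)|\leq C(1+|\log t|)$ for all $n\geq1$ and $t>0$.
\end{lem}

\begin{thm}\label{main}
Let $G$ be $\Phi_\alpha$, $\Psi_\alpha$ or $\Lambda$, and let $F\in\D(G)$ with norming constants $a_n$ and $b_n$. Suppose that $F$ has a pdf $f$ of finite entropy which is positive and nonincreasing in a left neighbourhood of $r(F)$. Then, for every fixed $k\geq1$,
\[
\lim_{n\to\infty}h(g_n^{(k)})=h(g^{(k)}).
\]
\end{thm}

The following two remarks are not needed for the proof.

\begin{rem}
The limit can be read off from (\ref{hlim}). We have $L(t)=\log c+(1+\xi)\log t$, where $(c,\xi)$ is $(\alpha,1/\alpha)$ for $\Phi_\alpha$, $(\alpha,-1/\alpha)$ for $\Psi_\alpha$, and $(1,0)$ for $\Lambda$. Also $\int tp(t)\,dt=k$ and $\int p(t)\log t\,dt=\Gamma'(k)/\Gamma(k)$. Hence, with $\gamma$ denoting Euler's constant,
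\[
h(g^{(k)})=\log\frac{(k-1)!}{c}+k-(k+\xi)\Big(-\gamma+\sum_{i=1}^{k-1}\frac1i\Big).
\]
These are the three values found by Ravi and Saeb (2014).
\end{rem}

\begin{rem}\label{sharp}
Finiteness of $h(f)$ cannot simply be dropped, even when $f$ decreases on its whole support. It can be replaced by the condition that $h(g_m^{(k)})$ is finite for some $m\geq k$. Under the other hypotheses of Theorem \ref{main}, this condition is necessary and sufficient for the conclusion. It parallels the criterion of Barron (1986) for sums.
\end{rem}

\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{kernel}}]
The number $p_n(t)$ is a binomial probability, so it is at most $1$. The factor $\binom{n-1}{k-1}n^{1-k}$ is at most $1$ and tends to $1/(k-1)!$. The factor $(1-t/n)^{n-k}$ tends to $e^{-t}$, and it is at most $e^{-t(n-k)/n}\leq e^{-t/2}$ when $t<n$ and $n\geq2k$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{point}}]
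By (\ref{tail}), $n\bar F(a_nq(s)+b_n)\to s$ for every $s>0$. Take $s=t\pm\epsilon$ with $0<\epsilon<t$. Lemma \ref{quant}(i) then gives $q(t+\epsilon)<q_n(t)\leq q(t-\epsilon)$ for large $n$. Hence $q_n(t)\to q(t)$ for every $t>0$.

Now let $0<s<t\leq n\delta$. The interval $[Q(t/n),Q(s/n)]$ has probability $(t-s)/n$ and length $a_n(q_n(s)-q_n(t))$. The average of $f$ over this interval lies between its values at the endpoints. Multiplying by $na_n$, we get
\[
e^{L_n(s)}\leq\frac{t-s}{q_n(s)-q_n(t)}\leq e^{L_n(t)}.
\]
Apply this to the pairs $(t-\epsilon,t)$ and $(t,t+\epsilon)$, and let $n\to\infty$:
\[
\frac{\epsilon}{q(t-\epsilon)-q(t)}\leq\liminf_{n\to\infty}e^{L_n(t)}\leq\limsup_{n\to\infty}e^{L_n(t)}\leq\frac{\epsilon}{q(t)-q(t+\epsilon)}.
\]
As $\epsilon\downarrow0$, both outer terms tend to $1/|q'(t)|=e^{L(t)}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{bound}}]
Consider the increment of $\ell_\delta$ over $[2^{-j},2^{1-j}]$, for $j\in\mathbb Z$. It is zero for $j\leq0$. For $j\geq1$ it equals $L_{2^j}(2)-L_{2^j}(1)$, which has a finite limit by Lemma \ref{point}. So all these increments are at most some constant $K$.

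The interval with endpoints $1/n$ and $t/n$ is covered by at most $2+|\log_2t|$ consecutive intervals of this form. Since $\ell_\delta$ is monotone,
\[
|L_n(t)-L_n(1)|=|\ell_\delta(t/n)-\ell_\delta(1/n)|\leq K(2+|\log_2t|).
\]
Finally, the sequence $L_n(1)$ converges and is therefore bounded.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Let $n\geq2k$. By Lemmas \ref{kernel} and \ref{point}, the integrand in (\ref{hn}) converges pointwise to the integrand in (\ref{hlim}). Since $|y\log y|\leq\sqrt y$ on $[0,1]$, Lemmas \ref{kernel} and \ref{bound} bound its absolute value by
\[
t^{(k-1)/2}e^{-t/4}+C(1+|\log t|)\,t^{k-1}e^{-t/2},
\]
which is integrable on $(0,\infty)$. By dominated convergence, the integral in (\ref{hn}) tends to the integral in (\ref{hlim}).

By Lemma \ref{quant}(ii), $\int_0^1|\ell(u)|\,du=\int f|\log f|<\infty$. Lemma \ref{kernel} now gives
\[
|R_n|\leq n^ke^{-n\delta/2}\int_\delta^1|\ell(u)-\ell(\delta)|\,du\longrightarrow0.\qedhere
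\]
\end{proof}

\begin{proof}[\textbf{Proof of Remark \ref{sharp}}]
The condition is necessary because $h(g^{(k)})$ is finite. Conversely, suppose that $h(g_m^{(k)})$ is finite. Both $\log p_m$ and $L_m$ are integrable against $p_m$, so (\ref{logdens}) shows that
\[
J=\int_\delta^1(1-u)^{m-k}|\ell(u)-\ell(\delta)|\,du<\infty.
\]
As $np_n(nu)\leq n^k(1-u)^{n-k}$, we have $|R_n|\leq n^k(1-\delta)^{n-m}J$ for $n\geq m$. Thus $R_n\to0$, and this was the only step that used the finiteness of $h(f)$.

To see that some condition is needed, let $F$ be the df with
\[
Q(u)=\int_u^1\exp\big(-e^{1/(1-v)}\big)\,dv.
\]
Then $\ell(u)=e^{1/(1-u)}$. So $f$ decreases on the bounded interval $(0,r(F))$ and tends to $e^e$ at $r(F)$. It follows that (\ref{tail}) holds with $G=\Psi_1$, $a_n=e^{-e}/n$ and $b_n=r(F)$. But $R_n=+\infty$, and hence $h(g_n^{(k)})=-\infty$, for every $n\geq k$.
\end{proof}

\appendix
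\section{}

\begin{lem}[Quantile transformation]\label{quant}
Let $F$ be continuous, and let $U_1,\ldots,U_n$ be independent and uniform on $(0,1)$, with $k^{th}$ smallest value $U_{k:n}$.
\begin{enumerate}
\item[(i)] For $0<u<1$, we have $Q(u)\leq x$ if and only if $\bar F(x)\leq u$. Moreover $\bar F(Q(u))=u$, and $Q$ is strictly decreasing.
\item[(ii)] $Q(U_1)$ has df $F$, and $Q(U_{k:n})$ has the law of $X_{n-k+1:n}$. The pdf of $T_n=nU_{k:n}$ is (\ref{pn}).
\end{enumerate}
\end{lem}

\begin{proof}
As $\bar F$ is continuous and nonincreasing, $\{x:\bar F(x)\leq u\}$ is the half-line $[Q(u),\infty)$, and $\bar F$ equals $u$ at its endpoint. This gives (i). Hence $P(Q(U_1)\leq x)=P(U_1\geq\bar F(x))=F(x)$. Since $Q$ reverses order, $Q(U_{k:n})$ is the $k^{th}$ largest of the $Q(U_i)$. Rescaling the $\mathrm{Beta}(k,n-k+1)$ pdf of $U_{k:n}$ gives (\ref{pn}).
\end{proof}

\end{document}
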